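# Reach-Avoid-Stay Guarantees for Socially Aware Spatiotemporal Tubes: A Corrected Statement with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Upadhyay, Das and Jagtap address prescribed-time reach-avoid-stay tasks for unknown multi-agent systems by confining each agent to a moving ball, called a spatiotemporal tube. Their guarantee consists of a tube theorem and a controller theorem. The tube theorem is false as printed, so we give a short proof of a corrected version. We define the radius by its closed form and keep the social weights in that formula constant. Then, for as long as the tube centers exist, the tubes avoid the obstacles and each other and reach their targets on time. They stay there if parked agents are not pushed, and their radii are positive if the smoothing parameter is large enough. One energy estimate shows that the centers exist for all time, given bounded continuous tangential terms and conditions on arrival and on simultaneous contacts. One induction shows that the original controller, started where it is defined, keeps the output in any locally Lipschitz tube of positive radius, including a continuous variant of the tubes above. Three examples explain the corrections.

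## 1 Introduction

Robots that share a workspace must meet deadlines while avoiding moving obstacles and one another, often without a reliable model of their dynamics. Spatiotemporal tubes (STTs) divide this problem in two. One first constructs a moving set that fulfils the task, and then keeps the output inside it by model-free feedback. In [2], box-shaped tubes are computed offline. In [3], a ball-shaped tube for one agent is generated online. The work [1] treats many agents and uses a social awareness index to decide how much each one yields.

The guarantee of [1] is given by two main theorems: Theorem 3.1 for the tubes and Theorem 4.1 for the controller. The first is proved by differentiating a barrier function for each pair of bodies, followed by several case distinctions. The second is proved for the first stage of the system, with the other stages referred to [2]. The proofs in [3] follow the same plan, and we know of no other treatment of this construction. However, the pairwise argument presumes that only one repulsive term is large at a time. Moreover, each of the four claims of [1, Theorem 3.1] can fail as printed, so that theorem cannot be proved at its literal strength.

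The tools used below are classical. Induction over the stages comes from prescribed performance control [4], and the argument near the tube boundary is familiar from funnel control [5]. The bounds on the smooth minimum are standard; see [6] for a closely related use. Rescaling an error by the remaining time is an idea from prescribed-time control [7]. Repulsive potentials go back to [8], and energy bounds are used to exclude collisions in [9].

This paper makes the following contributions.

- We prove the *four tube properties* on the interval of existence of the centers, without barrier computations (Theorem 3.1). The center dynamics and their gains are those of [1]. The radius is given in closed form with constant social weights. Staying needs a condition on parked agents, and positivity needs a lower bound on the smoothing parameter.
- We prove that the *centers do not reach the singularities* of their dynamics, provided that, in addition, the tangential terms are bounded and continuous and arrivals are unobstructed (Theorem 3.3). This covers isolated contacts with arbitrary gains. It also covers simultaneous contacts if the gains are symmetric and the agents have room to escape.
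- We prove the *containment claim of the controller theorem* for all stages at once, for every locally Lipschitz tube of positive radius and all initial errors at which the feedback is defined (Theorem 4.1).
- We give *counterexamples* to the uncorrected statements (Section 5).

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $\mathcal B(c,r)$ for a closed Euclidean ball, $[a;b]$ for an integer interval, and $a_+=\max(a,0)$. Differential equations and inequalities hold almost everywhere.

Besides Grönwall's inequality, we use two textbook facts [10, Chapter I]. An equation with a continuous right-hand side has local solutions (Peano). If the right-hand side is measurable in time, locally bounded, and locally Lipschitz in the state uniformly on compact sets, there is a unique maximal solution, and its graph lies in no compact subset of the open domain (Carathéodory).

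### 2.2 System Definition

There are $n_a$ agents. Agent $k$ has a social awareness index $\sigma_k\in(0,1)$ and, with $k$ suppressed, the dynamics

$$\dot x_z=f_z(x_1,\dots,x_z)+g_z(x_1,\dots,x_z)\,x_{z+1}+w_z,\qquad z\in[1;N],\tag{1}$$

with states $x_z\in\mathbb R^n$, input $x_{N+1}=u$ and output $y=x_1$. The unsafe set is $\mathbf U(t)=\bigcup_{j=1}^{n_o}\mathcal B(p_j(t),\rho_j(t))$, where $\rho_j\ge0$.

**Assumption 1.** The functions $f_z,g_z,p_j,\rho_j$ are locally Lipschitz, and $w_z$ is measurable and bounded. There is $\underline g>0$ such that $a^\top g_z\,a\ge\underline g\|a\|^2$ for all $a\in\mathbb R^n$, at every state.

### 2.3 Problem Formulation

Agent $k$ has a deadline $t_k>0$, an initial set $\mathbf S_k$ disjoint from $\mathbf U(0)$, and a target $\mathbf T_k$ disjoint from $\mathbf U(t)$ for all $t\ge t_k$. We call the agent *travelling* when $t<t_k$ and *parked* when $t\ge t_k$.

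**Definition 2.1 (Temporal reach-avoid-stay, TRAS).** The task is satisfied if, for every $k$, we have $y_k(0)\in\mathbf S_k$, $y_k(t)\in\mathbf T_k$ for $t\ge t_k$, and, at all times, $y_k(t)\notin\mathbf U(t)$ and $y_k(t)\ne y_l(t)$ for $l\neq k$.

The problem is to show that the tubes $\Gamma_k(t)=\mathcal B(c_k(t),r_k(t))$ fulfil this task and that the controller keeps $y_k(t)$ in $\Gamma_k(t)$.

## 3 Designing Spatiotemporal Tubes

We first recall the construction of [1], in a notation that treats obstacles and agents alike. We then prove the tube properties and the existence of the centers.

### 3.1 Preliminaries of STT Design

Fix starting points $s_k$, goals $\eta_k$ and radii $0<\underline r_k<\bar r_k$. The next assumption is implied by the choices in [1, Section 3.1].

**Assumption 2.** $\mathcal B(s_k,\bar r_k)\subset\mathbf S_k$ and $\mathcal B(\eta_k,\bar r_k)\subset\mathbf T_k$. For $k\ne l$, both $\|s_k-s_l\|$ and $\|\eta_k-\eta_l\|$ exceed $\bar r_k+\bar r_l$.

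For agent $k$, a *body* $i$ is an obstacle $j$ or another agent $l$. Put $(p_l,\rho_l)=(c_l,0)$ for agents and $\underline r_j=\bar r_j=0$ for obstacles, and define

$$D_{ki}=\|c_k-p_i\|-\rho_i,\qquad \underline D_{ki}=\underline r_k+\underline r_i,\qquad \bar D_{ki}=\bar r_k+\bar r_i .$$

We call $\delta_{ki}=D_{ki}-\underline D_{ki}$ the *gap*. Body $i$ is a *neighbor* of $k$ if $D_{ki}\le\bar D_{ki}$.

### 3.2 STT Center Dynamics

The centers start at $c_k(0)=s_k$ and obey [1, Eq. (12)]:

$$\dot c_k=\gamma_k+A_k,\qquad A_k=\sum_i\phi_{ki}\Big(\frac1{D_{ki}}-\frac1{\bar D_{ki}}\Big)_+\Big(h_{ki}\frac{c_k-p_i}{\delta_{ki}^3}+h'_{ki}v_{ki}\Big).\tag{2}$$

The attraction is $\gamma_k=h_kt_k(\eta_k-c_k)/(t_k-t)$ for $t<t_k$, and $\gamma_k=0$ afterwards. All gains are positive, and $h_kt_k>1$. The tangential vectors $v_{ki}\perp c_k-p_i$ are any measurable choice that is locally bounded in time. For obstacles, $\phi_{kj}=1$.

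A *solution* on $[0,\tau)$, where $\tau\le\infty$, is a locally absolutely continuous curve $c=(c_k)_k$ that satisfies (2) and stays in its domain, so that no gap vanishes. The gaps are initially positive by Assumption 2, and hence remain positive along a solution. Whether a gap can tend to zero and thereby end the solution is a separate question, treated in Section 3.6.

### 3.3 Social Interaction Function

Let $\phi^0_{kl}=\sigma_k/(\sigma_k+\sigma_l)$, so that $\phi^0_{kl}+\phi^0_{lk}=1$. The weight in (2) is $\phi_{kl}=\phi^0_{kl}$ for $t<t_k$ and $\phi_{kl}=\phi^0_{kl}\,\mathrm e^{-(t-t_k)^2/b^2}$ for $t\ge t_k$. Here $b\in[0,1]$, and $b=0$ means that $\phi_{kl}=0$ for $t\ge t_k$.

**Assumption 3 (Parked agents are not pushed).** Either $b=0$, or $\|c_l(t)-\eta_k\|>\bar D_{kl}$ whenever $t_k\le t<t_l$.

The proof in [1] sets $\phi_{kl}=0$ after the deadline, which is the first alternative. The second holds vacuously when all deadlines coincide.

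### 3.4 STT Radius

Each body $i$ allows agent $k$ a radius $d_{ki}$. If $i$ is not a neighbor, put $d_{ki}=\bar r_k$. For a neighboring obstacle, put $d_{kj}=D_{kj}$. For a neighboring agent, put

$$d_{kl}=\underline r_k+\delta_{kl}\Big[(1-\lambda)(1-\phi^0_{kl})+\lambda\,\frac{\bar r_k-\underline r_k}{\bar D_{kl}-\underline D_{kl}}\Big],\qquad \lambda=\frac{\delta_{kl}}{\bar D_{kl}-\underline D_{kl}}\in(0,1].\tag{3}$$

With a smoothing parameter $\nu>0$, the radius is defined by

$$\mathrm e^{-\nu r_k}=\mathrm e^{-\nu\bar r_k}+\sum_{i\in I_k}\mathrm e^{-\nu d_{ki}}.\tag{4}$$

We allow two choices of $I_k$. Taking the neighbors of $k$ gives the closed form [1, Eq. (22)], on which the proof in [1] rests. Taking all bodies gives what we call the *continuous radius*. It needs only local measurements and the number $n_o+n_a$.

In [1], formula (3) contains $\phi_{kl}$ in place of $\phi^0_{kl}$. The two versions agree unless a parked agent has another agent as a neighbor. In that case the original version can make tubes overlap (Section 5.3).

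### 3.5 Theoretical Guarantee of TRAS Satisfaction

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $c$ solve (2) on $[0,\tau)$, and define $r_k$ by (3)–(4) with either choice of $I_k$. For every agent $k$, the following hold on $[0,\tau)$.*

*(i) $\Gamma_k(t)\subset\mathbf T_k$ at $t=t_k$ and, under Assumption 3, for all $t\ge t_k$.*

*(ii) $\Gamma_k(t)\cap\mathbf U(t)=\emptyset$.*

*(iii) $\Gamma_k(t)\cap\Gamma_l(t)=\emptyset$ for $l\ne k$, whatever the social awareness indices.*

*(iv) $r_k(t)>0$, provided that $\nu\underline r_k\ge\ln(n_o+n_a)$.*

**Proof.** By (4), $r_k\le\bar r_k$, and $r_k<d_{ki}$ for every neighbor $i$.

(i) For $t<t_k$, put $\xi=(\eta_k-c_k)/(t_k-t)$. Then $\gamma_k=h_kt_k\xi$, and (2) becomes

$$(t_k-t)\,\dot\xi=-(h_kt_k-1)\,\xi-A_k .$$

If $\|A_k\|\le M$, then $\|\xi\|$ cannot increase while it exceeds $M/(h_kt_k-1)$. Hence, for $t_k\le\tau$,

$$A_k\text{ bounded on }[0,t_k)\ \Longrightarrow\ \gamma_k\text{ bounded, and }c_k(t)\to\eta_k\text{ as }t\uparrow t_k.\tag{5}$$

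If $t_k<\tau$, the gaps have a positive minimum on $[0,t_k]$, so (5) applies. Thus $c_k(t_k)=\eta_k$ and $\Gamma_k(t_k)\subset\mathcal B(\eta_k,\bar r_k)\subset\mathbf T_k$.

Now let Assumption 3 hold. Suppose that some parked center is off its goal at some time, and let $t^*$ be the infimum of such times. At $t^*$, every parked center is at its goal, by continuity or by the previous paragraph. By Assumption 2, it has no obstacle and no parked agent as a neighbor. By Assumption 3, each travelling agent is either not its neighbor or has weight zero. These strict separations persist briefly, so $\dot c_k=0$ for all parked $k$ just after $t^*$. This contradicts the definition of $t^*$.

(ii) If obstacle $j$ is a neighbor, then $r_k<d_{kj}=D_{kj}$. Otherwise $r_k\le\bar r_k<D_{kj}$.

(iii) If $k$ and $l$ are neighbors, the brackets in (3) for $(k,l)$ and $(l,k)$ add up to $(1-\lambda)+\lambda=1$. Therefore

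$$r_k+r_l<d_{kl}+d_{lk}=\underline D_{kl}+\delta_{kl}=\|c_k-c_l\|.$$

Otherwise $r_k+r_l\le\bar D_{kl}<\|c_k-c_l\|$.

(iv) Positive gaps give $d_{ki}>\underline r_k$. The right side of (4) has at most $n_o+n_a$ terms, so it is less than $(n_o+n_a)\,\mathrm e^{-\nu\underline r_k}\le1$. ∎

**Lemma 3.2.** *In the setting of Theorem 3.1, $c_k$ and the continuous radius are locally Lipschitz on $[0,\tau)$.*

**Proof.** The term $A_k$ is locally bounded, and so is $\gamma_k$ by (5). Each $d_{ki}$ is a Lipschitz function of $D_{ki}$, because its two branches both equal $\bar r_k$ at $D_{ki}=\bar D_{ki}$. Finally, $r_k$ is a smooth function of the $d_{ki}$. ∎

### 3.6 Existence of the STT Centers

The assumptions so far do not imply $\tau=\infty$, since moving obstacles can trap an agent (Section 5.1). The next theorem gives conditions under which no gap closes. We regard $\delta_{ki}$ as a function of $(t,c)$. We write $\nabla$ for the gradient in $c$ and $\nabla_k$ for the gradient in $c_k$.

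**Theorem 3.3.** *Let Assumptions 1–3 hold, let the $v_{ki}$ be bounded continuous functions of $(t,c)$, and let $c$ solve (2) on a bounded interval $[0,\tau)$. Fix $\epsilon>0$ and call a gap tight when it is at most $\epsilon$. Suppose that agents with $t_k=\tau$ have no tight gap for $t$ near $\tau$, and that one of the following holds.*

*(a) No agent has two tight gaps at the same time.*

*(b) The gains satisfy $h_{kl}=h_{lk}$, and there are bounded escape velocities $\zeta(t)=(\zeta_k(t))_k$, zero for parked agents, with*

$$\partial_t\delta_{ki}+\nabla\delta_{ki}\cdot\zeta\ge0\quad\text{for every tight gap.}\tag{6}$$

*Then all gaps are bounded away from zero, and $c$ extends beyond $\tau$. In particular, a maximal solution that meets these conditions on every bounded interval $[0,\tau)$ of its domain is global.*

**Proof.** We may shrink $\epsilon$ below $\min_k(\bar r_k-\underline r_k)$, so that no parked agent has a tight gap with an obstacle. Then escape velocities exist in case (a) too. Take $\zeta_k=(\|\dot p_j\|+|\dot\rho_j|)\nabla_k\delta_{kj}$ if the gap to an obstacle $j$ is tight, and $\zeta_k=0$ otherwise.

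Work on a final interval $[t_0,\tau)$ containing no deadline, and let $C$ denote constants independent of $t$. Parked centers are at rest by the proof of Theorem 3.1(i). Travelling agents satisfy $\|\gamma_k\|\le C(1+\|c\|)$. This is clear if $t_k>\tau$, and follows from (5) if $t_k=\tau$.

For each unordered pair $\{k,i\}$, define

$$F_{ki}(\delta,t)=H_{ki}\Big(\frac1{\delta+\underline D_{ki}}-\frac1{\bar D_{ki}}\Big)_+\frac{\delta+\underline D_{ki}+\rho_i(t)}{\delta^3},\qquad H_{kj}=\frac{h_{kj}}{\sigma_k},\quad H_{kl}=\frac{h_{kl}+h_{lk}}{2(\sigma_k+\sigma_l)} .$$

Then $|\partial_tF_{ki}|\le CF_{ki}$, and $F_{ki}\le C$ for $\delta>\epsilon$. For a travelling agent, the tangential part of $A_k$ is bounded. The radial part is $\sum_i\mu_{ki}F_{ki}\nabla_k\delta_{ki}$, where $\mu_{kj}=\sigma_k$ and $\mu_{kl}=2\sigma_kh_{kl}/(h_{kl}+h_{lk})$.

In both cases (a) and (b), all tight gaps of agent $k$ have the same coefficient $\mu_{ki}$. Call it $\mu_k(t)$, and put $\mu_k=\sigma_k$ if there is no tight gap. Since the other terms are bounded,

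$$\dot c_k=\mu_kq_k+\omega_k,\qquad \|\omega_k\|\le C(1+\|c\|),\qquad 0<\mu_0\le\mu_k\le C,$$

for a constant $\mu_0$. Here $q_k=\sum_iF_{ki}\nabla_k\delta_{ki}$ for travelling agents, and $q_k=\omega_k=0$ for parked ones. Consider

$$V=\tfrac12\|c\|^2+\sum_{\{k,i\}}\int_{\delta_{ki}}^\infty F_{ki}(\theta,t)\,d\theta .$$

By (6), $-\sum_{\{k,i\}} F_{ki}\,\partial_t\delta_{ki}\le q\cdot\zeta+C$. Hence

$$\begin{aligned}\dot V&\le(c-q)\cdot\dot c+q\cdot\zeta+C(1+V)\\&\le-\mu_0\|q\|^2+C\|q\|(1+\|c\|)+C(1+V)\ \le\ C(1+V).\end{aligned}$$

By Grönwall's inequality, $V$ is bounded. Since $F_{ki}\ge\delta^{-3}/C$ for small $\delta$, the gaps are bounded away from zero. Thus $c$ and $\dot c$ are bounded, and $c$ has a limit at $\tau$ with positive gaps. Peano's theorem continues the solution from there. ∎

**Remark 3.4.** The arrival condition is weaker than the one used in [1], where an agent has no active repulsion at its deadline. Case (a) is the situation covered by the pairwise argument of [1].

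Condition (6) holds with $\zeta=0$ for any arrangement of static obstacles. It also holds if, on $[0,\tau]$, each obstacle stays farther than $2\sum_k\underline r_k$ from the other obstacles and from the goals of parked agents. Indeed, for small $\epsilon$, no chain of tight gaps then joins obstacle $j$ to another obstacle or to a parked agent. Give the agents chained to $j$ the velocity $\zeta_k=\dot p_j+|\dot\rho_j|(c_k-p_j)/\min_l\underline r_l$, and give all remaining agents velocity zero. This translation and dilation decreases no tight gap.

## 4 Controller Synthesis

We use the controller of [1] without change and suppress the agent index. Put $\Lambda(s)=\ln\frac{1+s}{1-s}$. Stage $z$ has a reference $\chi_z$, a positive diagonal matrix $E_z(t)$, and a normalized error $e_z=E_z^{-1}(x_z-\chi_z)$ with domain $\Omega_z$.

**Stage 1.** Let $\chi_1=c$ and $E_1=r(t)I$, and let $\Omega_1$ be the open unit ball. Set

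$$\chi_2=-\kappa_1\Lambda(\|e_1\|)\,r\,e_1.\tag{7}$$

**Stage $z\in[2;N]$.** Let $\Omega_z=(-1,1)^n$. The diagonal entries of $E_z$ are the exponential funnel widths of [1], or any positive locally Lipschitz functions. Set

$$\chi_{z+1}=-\kappa_zE_z^{-1}\Big(\frac{4\Lambda(e_{z,i})}{1-e_{z,i}^2}\Big)_{i\in[1;n]}.\tag{8}$$

The gains $\kappa_z>0$ are arbitrary, and the input is $u=\chi_{N+1}$. The feedback is defined only when $e_z\in\Omega_z$ for every $z$.

**Theorem 4.1.** *Let Assumption 1 hold. Let $c$ and $r>0$ be locally Lipschitz on $[0,\tau)$, and let $e_z(0)\in\Omega_z$ for all $z$. Then the solution of (1), (7), (8) exists on $[0,\tau)$ and satisfies $\|y(t)-c(t)\|<r(t)$.*

*In particular, suppose that Assumptions 2 and 3 hold, that $\nu\min_k\underline r_k\ge\ln(n_o+n_a)$, and that the solution of (2) is global, for instance by Theorem 3.3. If every agent applies this controller to its tube with the continuous radius, the TRAS task is satisfied.*

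**Proof.** The closed loop has a maximal solution, defined on some $[0,\tau')$, in the relatively open set

$$\mathcal D=\{(t,x):0\le t<\tau,\ e_z\in\Omega_z\text{ for all }z\}.$$

Suppose that $\tau'<\tau$. Then all $E_z$ and $E_z^{-1}$ are Lipschitz on $[0,\tau']$. Substituting $x_z=\chi_z+E_ze_z$ in (1) gives

$$E_z\dot e_z=g_z\chi_{z+1}+\Delta_z,\qquad \Delta_z=f_z+g_zE_{z+1}e_{z+1}+w_z-\dot\chi_z-\dot E_ze_z,\tag{9}$$

where $E_{N+1}e_{N+1}:=0$.

Let $B_1(e)=-\ln(1-\|e\|^2)$, and let $B_z(e)=\sum_i\Lambda(e_i)^2$ for $z\ge2$. Each $B_z$ has compact sublevel sets in $\Omega_z$. By (7) and (8), every stage has the same two properties:

- $\chi_{z+1}$ is a nonpositive multiple of $\pi_z:=E_z^{-1}\nabla B_z(e_z)$;
- $\|\chi_{z+1}\|\to\infty$ as $e_z\to\partial\Omega_z$, uniformly for $t\in[0,\tau']$.

We show by induction that each $\chi_z$ is Lipschitz on $[0,\tau')$. This holds for $\chi_1=c$. If it holds for $\chi_1,\dots,\chi_z$, then $x_1,\dots,x_z$ are bounded. The term $E_{z+1}e_{z+1}$ is bounded because the solution lies in $\mathcal D$. Hence $\|\Delta_z\|\le M$ for some $M$, and

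$$\frac{d}{dt}B_z(e_z)=\pi_z^\top(g_z\chi_{z+1}+\Delta_z)\le\|\pi_z\|\big(M-\underline g\,\|\chi_{z+1}\|\big).$$

The right side is nonpositive whenever $B_z$ exceeds a fixed level. So $e_z$ stays in a compact set $K_z\subset\Omega_z$. Then $\chi_{z+1}$ is bounded, and (9) shows that $e_z$ is Lipschitz. Since $\chi_{z+1}$ is a Lipschitz function of $(t,e_z)$ on $[0,\tau']\times K_z$, it is Lipschitz in time. This completes the induction.

The graph of the solution therefore lies in the image of $[0,\tau']\times K_1\times\dots\times K_N$ under the continuous map $(t,e)\mapsto(t,x)$. This image is a compact subset of $\mathcal D$, contradicting maximality. Hence $\tau'=\tau$.

For the last assertion, Lemma 3.2 and Theorem 3.1(iv) allow us to apply the first part, so $y_k(t)\in\Gamma_k(t)$ for all $t\geq0$. The task follows from $\Gamma_k(0)\subset\mathbf S_k$ and Theorem 3.1(i)–(iii). ∎

## 5 Case Studies

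The following examples show why the statements of [1] must be amended. In each, $\underline r_k=1$, $\bar r_k=2$, $\mathbf S_k=\mathcal B(s_k,2)$ and $\mathbf T_k=\mathcal B(\eta_k,2)$.

### 5.1 A Closing Shell of Obstacles

Take one agent with $s_1=\eta_1=0$ and $t_1=3$. Choose finitely many unit vectors $a_j$ such that every unit vector is within $1/4$ of one of them. Let the obstacles be $\mathcal B(R(t)a_j,1)$, with $R(t)=4\min(|1-t|,1)$. They are at distance $3$ from the origin for $t=0$ and for $t\ge2$, so the separation requirements on the data hold.

Every continuous path $y$ starting in $\mathbf S_1$ satisfies $\|y(t)\|=R(t)$ at some $t\le1$, and at that time it lies in an obstacle. Thus the task is infeasible, and (2) has no global solution. Existence for all time requires an additional hypothesis.

### 5.2 One Approaching Obstacle

Take $n=1$ and one agent with $s_1=\eta_1=0$. An obstacle approaches at unit speed, becomes a neighbor at a time $t^*<t_1$, and withdraws soon afterwards. Up to $t^*$ the center rests at $0$. At $t^*$, the radius [1, Eq. (22)] drops from $2$ to $2-\nu^{-1}\ln2$.

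If $\nu<\frac12\ln2$, this value is negative, so claim (iv) needs a lower bound on $\nu$.

For larger $\nu$, the jump defeats the controller. Consider $\dot x=u+w$ with $x(0)=x_0\in(2-\nu^{-1}\ln2,\,2)$ and $w=\kappa_1\Lambda(x_0/2)x_0$. The state rests at $x_0$ and is outside the tube at $t^*$. This is why Theorem 4.1 uses the continuous radius.

Integrating the radius equation [1, Eq. (17)] from $r(0)=2$ does not repair the problem. With $D$ the distance to the obstacle, it gives

$$\mathrm e^{-\nu r}=\tfrac12\big(\mathrm e^{-2\nu}+\mathrm e^{-\nu D}\big)$$

just after $t^*$. There $D<2$, because $\dot c(t^*)=0$. Hence $r>D$, and claim (ii) fails.

### 5.3 Passing a Parked Agent

Take $n=2$, no obstacles, $\sigma_1=\sigma_2$, $h_{12}=h_{21}=1$, $h_kt_k=2$ and $v_{kl}=0$. Let

$$s_1=\eta_1=0,\quad t_1=1,\qquad s_2=(-10,3),\quad\eta_2=(10,3),\quad t_2=10.$$

Until the agents become neighbors, the abscissa of $c_2$ is $10-20(1-t/10)^2$. So they become neighbors after $t_1$, and then $D_{12}<4$ on an interval. Repulsion pushes $c_2$ upward and $c_1$ downward, so their heights remain at least $3$ and at most $0$, respectively. Hence $D_{12}\ge3$ and $\|A_k\|\le\phi_{kl}/4$, and the solution is global by (5).

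If $b>0$, agent 1 is displaced downward. Its total displacement is less than $1$, so it has no neighbor for $t\ge10$. Its tube in [1] is then $\mathcal B(c_1,2)$ with $c_1\ne0$, which is not contained in $\mathbf T_1$. Thus claim (i) fails without Assumption 3.

Next let $b\in[0,1]$ be arbitrary, and use $\phi_{kl}$ in (3) as in [1]. At a time in $(1,10)$ with $D_{12}<4$, we have $d_{21}=D_{12}/2$, while $d_{12}>D_{12}/2$ because $\phi_{12}<1/2$. The centers do not depend on $\nu$, and

$$r_1+r_2\to\min(2,d_{12})+D_{12}/2>D_{12}\qquad\text{as }\nu\to\infty.$$

So claim (iii) fails for large $\nu$ with the decaying weights.

### 5.4 Comparative Study

The table compares the two proofs step by step.

| Step | Argument in [1] | Argument here |
|---|---|---|
| Arrival | Explicit solution with the repulsion omitted | One inequality with the repulsion included |
| Avoidance and disjointness | Four cases for the radii | The bound $r_k<d_{ki}$ and the identity $d_{kl}+d_{lk}=D_{kl}$ |
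| Gaps do not close | Two barrier computations and three time regimes, one contact at a time | One energy estimate, also for simultaneous contacts under Theorem 3.3(b) |
| Controller | Three steps for Stage 1, other stages referred to [2] | One induction for all stages |

## 6 Conclusion

We gave short proofs of a corrected form of the guarantees in [1]. While the centers exist, the tubes are disjoint because neighboring agents divide the distance between them exactly. The controller works because every stage pushes against the gradient of a barrier, with a strength that diverges at the boundary.

The result falls short of the printed tube theorem, which is false. It uses a closed-form radius with constant weights, made continuous for the controller, together with a lower bound on $\nu$ and a condition on parked agents. The criterion for global existence includes conditions on the trajectory, as does [1, Assumption 4]. It does not cover unbounded tangential terms, or simultaneous contacts with asymmetric gains. In those cases our guarantees hold on the interval on which the centers exist.
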